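\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE\bf Vertex Cuts and the Observability Radius of Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper bounds the expected observability radius of linear networks with
independent uniform edge weights. The radius is the Frobenius norm of the
smallest change of the existing weights that hides a mode from the sensors.
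The known bound, due to Bianchin, Frasca, Gasparri, and Pasqualetti, counts
disjoint edge cuts and deteriorates as the edge connectivity grows. We prove a
bound in terms of vertex cuts and of the rank of a submatrix of the mean network
matrix, and we develop its method in two directions. First, for weights uniform
in $[-1,1]$, every network with $n$ nodes and $p$ sensors has expected radius at
most $2(p+1)/\sqrt n$, and the complete network attains this order when
$p\ge\max\{12,\log n\}$. Second, for weights uniform in $[0,1]$, the expected
radius is $O(p/\sqrt n)$ for complete networks and for random graphs with
constant edge probability and prescribed sensors, on which the edge cut bound
grows like $\sqrt n$. For weights in $[0,1]$ this estimate cannot hold on all
graphs: we exhibit networks with seven sensors whose expected radius is
$n^{-1/3}$ up to logarithmic factors.
\end{abstract}

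\section{Introduction}
Large interconnected systems are usually monitored from a few of their
components, and the strength of their interconnections is subject to drift,
faults, and attacks. A designer would like to choose a topology for which the
state can still be reconstructed after such changes. It is then natural to ask
how much can be gained by adding edges, and how much requires additional
sensors.

The network observability radius of Bianchin, Frasca, Gasparri, and
Pasqualetti~\cite{BFGP} makes this question precise. It is the distance from the
network matrix to the nearest unobservable matrix with the same graph. Its
expectation over random weights is a figure of merit for the topology alone. The
general estimate in~\cite{BFGP} comes from perturbations that disconnect the
graph. Since these are expensive in a well connected graph, the estimate leaves
open the possibility that a large network with one sensor and many edges is very
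robust.

In this work we exclude this possibility for uniform weights of zero mean, and
for typical dense graphs with uniform nonnegative weights. Rather than removing
edges, we look for perturbations that make the signals cancel at the nodes
separating part of the network from the sensors. Such perturbations can be
spread over the whole hidden part, and they become cheaper as this part grows.

\smallskip\noindent\textbf{Related work}
The unstructured distance to uncontrollability goes back to
Paige~\cite{Paige} and Eising~\cite{Eising}. The closest work to ours
is~\cite[Theorem 4.1]{BFGP}: if the weights are uniform in $[0,1]$ and the graph
has $\omega$ disjoint cuts of $k$ edges, then the expected radius is at most of
order $\sqrt k\,\omega^{-1/k}$. We know of no later improvement of this bound.
Subsequent research on structured radii has addressed algorithms and complexity;
see~\cite{ZXZ} and its references. Controllability of random systems is studied
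in~\cite{OT,LO}, and estimates for tubes around varieties~\cite{Lotz} bound
distances to ill-posed problems from below.

The scale $p/\sqrt n$ is familiar from random matrix theory. It is the order of
the $p$-th smallest singular value of a full matrix with independent identically
distributed (i.i.d.) entries, as shown by Szarek~\cite{Szarek} in the Gaussian
case and, under more general assumptions, by Rudelson and Vershynin~\cite{RV} and
Wei~\cite{Wei}. These results concern full matrices and unconstrained
perturbations, whereas here both follow an arbitrary sparsity pattern. Our upper
bounds use the isoperimetric inequality for the cube~\cite{Hadwiger,Pisier},
together with an averaging over independent blocks in the spirit of Efron and
Stein~\cite{ES}. Our lower bounds adapt the scheme of~\cite{RV} and a classical
example from the theory of sign-nonsingular matrices~\cite{RST,McCuaig}.

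\smallskip\noindent\textbf{Contribution}
We obtain three groups of results, all for independent uniform weights. First,
we bound the distribution of the observability radius in terms of the size of a
vertex cut, the number of nodes behind it, and a rank determined by the mean
weights (Theorem~\ref{thm:main}). The number of edges in the cut plays no role.

Second, for weights in $[-1,1]$, where the bound of~\cite{BFGP} holds unchanged,
we deduce that the expected radius is at most $2(p+1)/\sqrt n$ for every graph
and every set of $p$ sensors. For fixed $p$, this improves the exponent $1/k$ to
$1/2$ on all graphs whose cuts have at least $k\ge3$ edges. For
$p\ge\max\{12,\log n\}$ we prove a matching lower bound for the complete network,
which is therefore the most robust topology up to an absolute constant.

Third, for the weights in $[0,1]$ considered in~\cite{BFGP}, we improve the bound
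from order $\sqrt n$ to order $p/\sqrt n$ for complete networks and for random
graphs with constant edge probability and prescribed sensors. We also prove that,
for these weights, some restriction on the graph is necessary. The edge cut bound
remains the better one on networks with many single-edge cuts, such as lines.

\smallskip\noindent\textbf{Paper organization}
Section~\ref{sec:setup} fixes the model and recalls the edge cut bound.
Section~\ref{sec:bound} proves the vertex cut bound.
Section~\ref{sec:cases} treats complete, dense random, and layered networks, and
Section~\ref{sec:conclusion} lists the questions that remain open.

\section{The Observability Radius with Random Weights}\label{sec:setup}
Let $\mc G=(\mc V,\mc E)$ be a directed graph on $\mc V=\{1,\dots,n\}$, possibly
with self-loops. An edge $(i,j)$ leaves $j$ and enters $i$, and
$\mc N_i=\{j:(i,j)\in\mc E\}$ is the set of in-neighbors of $i$. We write
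$\mc A_{\mc G}$ for the space of real $n\times n$ matrices that vanish outside
$\mc E$. A matrix $A=[a_{ij}]\in\mc A_{\mc G}$ defines the dynamics
$x(t+1)=Ax(t)$, which are measured at a set $\mc O$ of $p$ sensor nodes,
$1\le p<n$. Subscripts by sets denote subvectors and submatrices, and
$\|\cdot\|$ is the Euclidean or the spectral norm. Following~\cite{BFGP}, the
observability radius is
\begin{align}\label{eq:delta}
\begin{array}{ll}
\delta=\min & \|\Delta\|_{\mathrm F},\\[.3em]
\hfill\text{s.t.} & (A+\Delta)x=\lambda x,\quad \|x\|=1,\\[.3em]
& x_{\mc O}=0,\quad \Delta\in\mc A_{\mc G},
\end{array}
\end{align}
where $\lambda\in\C$ and $x\in\C^n$ are free. We make the following assumption
throughout:
\begin{itemize}
\item[(A1)] The weights $a_{ij}$, $(i,j)\in\mc E$, are independent, and each is
uniform in an interval of length $w$.
\end{itemize}
Let $\bar A=\E[A]$. We speak of \emph{nonnegative weights} when all intervals are
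$[0,1]$, and of \emph{signed weights} when all are $[-1,1]$. In both cases,
zeroing the column of a non-sensor node gives
\begin{align}\label{eq:trivial}
\delta\le\sqrt n .
\end{align}

An \emph{edge cut} is a set of edges whose removal leaves some node with no path
to a sensor. If there are $\omega$ disjoint edge cuts of cardinality $k$,
then~\cite[Theorem 4.1]{BFGP} states, for nonnegative weights, that
\begin{align}\label{eq:cut}
\E[\delta]\le\frac{\Gamma(1/k)\,\Gamma(\omega+1)}{\sqrt k\,\Gamma(\omega+1+1/k)}
=\sqrt k\prod_{i=1}^{\omega}\frac{i}{i+1/k}.
\end{align}
Its proof involves only the magnitudes $|a_{ij}|$, so it covers signed weights as
well. Since $(1+1/i)^a\le1+a/i\le e^{a/i}$ for $0<a\le1$,
\begin{align}\label{eq:product}
(e\omega)^{-a}\le\prod_{i=1}^{\omega}\frac{i}{i+a}\le(\omega+1)^{-a}.
\end{align}
Suppose that every node has a path to a sensor, as otherwise $\delta=0$. Every
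edge cut then meets a fixed spanning forest directed toward $\mc O$, so that
$\omega\le n$. Hence the right-hand side of~\eqref{eq:cut} is never smaller than
\begin{align}\label{eq:limit}
\sqrt k\,(en)^{-1/k},
\end{align}
which is increasing in $k$.

\section{Vertex Cuts and Bounds for the Observability Radius}\label{sec:bound}
The eigenvector constraint in~\eqref{eq:delta} consists of one equation for each
row of $A$. In this section we drop these equations one at a time, until the
remaining ones can be solved with no perturbation. We show that dropping one
equation, chosen at random among $r$ suitable ones, lowers the optimal cost by
only $O(1/\sqrt r)$ on average.

\subsection{Dropping one equation at a time}
We first compare a function on a cube with its gradient. For $0<\beta\le1/2$, a
continuous real function $h$ of a random vector is called
\emph{$\beta$-balanced} if $\Pr(h\ge0)\ge\beta$ and $\Pr(h\le0)\ge\beta$.

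\begin{lemma}{\bf\emph{(Functions vanishing on a balanced
surface)}}\label{lem:cube}
Let $u$ be uniform in a cube of side $w$, of any dimension. Let $h$ be
$\beta$-balanced, and let $g\ge0$ be a Lipschitz function on the cube that
vanishes wherever $h=0$. Then,
\begin{align*}
\E[g(u)]\le\frac{w}{4\beta}\,\E\|\nabla g(u)\|.
\end{align*}
\end{lemma}
\begin{IEEEproof}
For a standard Gaussian vector $Y$ and a Lipschitz function $f$, the
Maurey--Pisier inequality~\cite{Pisier} gives
$\E|f(Y)-\E f(Y)|\le\sqrt{\pi/2}\,\E\|\nabla f(Y)\|$. Applying the Gaussian
distribution function to each coordinate and rescaling, we map $Y$ to $u$ with
Lipschitz constant $w/\sqrt{2\pi}$. Thus every Lipschitz $f$ on the cube
satisfies
\begin{align}\label{eq:poincare}
\E|f(u)-\E f(u)|\le\frac w2\,\E\|\nabla f(u)\|,
\end{align}
which is the functional form of Hadwiger's inequality~\cite{Hadwiger}.

Let $g_+=g\,\mathbf 1_{h>0}$ and $g_-=g\,\mathbf 1_{h<0}$. These functions are
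Lipschitz, because a segment on which $h$ changes sign contains a zero of $g$.
Moreover, $g=g_++g_-$, and $\|\nabla g_+\|+\|\nabla g_-\|\le\|\nabla g\|$ almost
everywhere. Each $g_\pm$ vanishes with probability at least $\beta$, so
\begin{align*}
\E|g_\pm-\E g_\pm|=2\,\E[\max\{\E g_\pm-g_\pm,0\}]\ge2\beta\,\E[g_\pm].
\end{align*}
Apply~\eqref{eq:poincare} to $g_+$ and $g_-$, and add the results.
\end{IEEEproof}

In what follows $\xi_1,\xi_2,\dots$ are independent exponential random variables
of mean one. We write $X\preceq Y$ if $\Pr(X>t)\le\Pr(Y>t)$ for all $t$.

\begin{lemma}{\bf\emph{(Cost of restoring $m$ equations)}}\label{lem:restore}
Let $u_1,\dots,u_n$ be independent vectors, each uniform in a cube of side $w$.
Let $\mc Q\subseteq\{1,\dots,n\}$ have $q\ge m\ge1$ elements. For
$\mc F\subseteq\mc Q$ with $|\mc F|\le m$, let $d_{\mc F}$ be a
$\Lambda$-Lipschitz function of $(u_1,\dots,u_n)$ in the Euclidean norm. Assume
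that $d_{\mc F}=0$ when $|\mc F|=m$ and that, when $|\mc F|<m$ and
$i\in\mc Q\setminus\mc F$,
\begin{enumerate}
\item $d_{\mc F\cup\{i\}}\le d_{\mc F}$, and $d_{\mc F\cup\{i\}}$ does not depend
on $u_i$; and
\item for every value of $(u_j)_{j\ne i}$ there is a $\beta$-balanced function
$h$ of $u_i$ such that $d_{\mc F}=d_{\mc F\cup\{i\}}$ wherever $h=0$.
\end{enumerate}
Then,
\begin{align*}
d_\emptyset\preceq\frac{w\Lambda}{4\beta}\sum_{r=q-m+1}^{q}\frac{\xi_r}{\sqrt r},
\quad\text{and}\quad
\E[d_\emptyset]\le\frac{w\Lambda}{2\beta}\,\frac{m}{\sqrt q}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
Let $c_r=w\Lambda/(4\beta\sqrt r)$, and let $\Psi$ be the class of nondecreasing
$C^1$ functions on $\R$ with bounded derivative. Fix $\phi\in\Psi$, a set $\mc F$
with $|\mc F|<m$, and $i\in\mc Q\setminus\mc F$. For fixed $(u_j)_{j\neq i}$, the
function $g=\phi(d_{\mc F})-\phi(d_{\mc F\cup\{i\}})$ of $u_i$ satisfies the
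hypotheses of Lemma~\ref{lem:cube}. Integrating over the other vectors, we obtain
\begin{align*}
\E[\phi(d_{\mc F})]-\E[\phi(d_{\mc F\cup\{i\}})]
\le\frac{w}{4\beta}\,\E\big[\phi'(d_{\mc F})\,\|\nabla_i d_{\mc F}\|\big],
\end{align*}
where $\nabla_i$ is the gradient with respect to $u_i$. Let $r=q-|\mc F|$. Since
$\sum_i\|\nabla_id_{\mc F}\|^2\le\Lambda^2$ almost everywhere, the average of
$\|\nabla_id_{\mc F}\|$ over the $r$ indices in $\mc Q\setminus\mc F$ is at most
$\Lambda/\sqrt r$. Hence,
\begin{align}\label{eq:step}
\E[\phi(d_{\mc F})-c_r\phi'(d_{\mc F})]
\le\frac1r\sum_{i\in\mc Q\setminus\mc F}\E[\phi(d_{\mc F\cup\{i\}})].
\end{align}

We claim that, for all $\psi\in\Psi$ and all $\mc F$ with $q-|\mc F|=r\ge q-m$,
\begin{align}\label{eq:induction}
\E[\psi(d_{\mc F})]\le\E\Big[\psi\Big(\sum_{j=q-m+1}^{r}c_j\xi_j\Big)\Big].
\end{align}
For $r=q-m$ both sides equal $\psi(0)$. For larger $r$, let
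$\phi(t)=\E[\psi(t+c_r\xi_r)]$. Then $\phi\in\Psi$, and integration by parts gives
$\phi-c_r\phi'=\psi$. The left-hand sides of~\eqref{eq:step}
and~\eqref{eq:induction} thus coincide. By induction, every term on the right of
\eqref{eq:step} is at most $\E[\phi(\sum_{j=q-m+1}^{r-1}c_j\xi_j)]$, which is the
right-hand side of~\eqref{eq:induction}. This proves the claim.

The first statement follows by taking $\mc F=\emptyset$ and letting $\psi$
increase to the indicator of $(t,\infty)$. The second follows from
$\sum_{r=q-m+1}^qr^{-1/2}\le2(\sqrt q-\sqrt{q-m})\le2m/\sqrt q$.
\end{IEEEproof}

\subsection{The vertex cut bound}
A \emph{vertex cut} is a pair $(\mc S,\mc K)$ of disjoint sets of nodes such that
$\mc S$ is nonempty, $\mc S$ contains no sensor, and every edge leaving a node of
$\mc S$ enters a node of $\mc S\cup\mc K$. The set $\mc K$ may contain sensors.
In particular, $(\mc V\setminus\mc O,\mc O)$ is a vertex cut of every graph. We
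can now state our main result.

\begin{theorem}{\bf\emph{(Vertex cut bound on the observability
radius)}}\label{thm:main}
Consider a network satisfying (A1). Let $(\mc S,\mc K)$ be a vertex cut, let
$\mc Q\subseteq\mc S\cup\mc K$ and $\lambda\in\R$, and define
\begin{align*}
q=|\mc Q|,\qquad
m=|\mc K|+1+\operatorname{Rank}\big((\bar A-\lambda I)_{\mc Q,\mc S}\big).
\end{align*}
If $m\le q$, then
\begin{align}\label{eq:main}
\delta\preceq\frac w2\sum_{r=q-m+1}^{q}\frac{\xi_r}{\sqrt r},
\quad\text{and}\quad
\E[\delta]\le\frac{w\,m}{\sqrt q}.
\end{align}
If there are $\omega$ choices of $(\mc S,\mc K,\mc Q,\lambda)$ with these values
of $m$ and $q$ and with pairwise disjoint sets $\mc S$, then
\begin{align}\label{eq:many}
\E[\delta]\le\frac{w\,m}{\sqrt{q-m+1}}\;\omega^{-1/m}.
\end{align}
\end{theorem}
\begin{IEEEproof}
We proceed in three steps.

\noindent\emph{(1--Relaxed problems)}
Let $\mc X$ be the space of vectors $x\in\R^n$ supported on $\mc S$ such that
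$(\bar Ax)_i=\lambda x_i$ for all $i\in\mc Q$. Its dimension is
$|\mc S|+|\mc K|+1-m$, which is positive because $m\le q$. For
$\mc F\subseteq\mc Q$, let $\mc Z_{\mc F}$ be the set of matrices
$B\in\mc A_{\mc G}$ for which some unit vector $x\in\mc X$ satisfies
\begin{align}\label{eq:relaxed}
(Bx)_i=\lambda x_i\quad\text{for all } i\notin\mc F .
\end{align}
This set is closed, by compactness of the unit sphere. The equations
in~\eqref{eq:relaxed} with $i\notin\mc S\cup\mc K$ hold automatically. If
$|\mc F|=m$, the remaining ones number $|\mc S|+|\mc K|-m<\dim\mc X$, and so
$\mc Z_{\mc F}=\mc A_{\mc G}$. For $B=\bar A$ the equations with $i\in\mc F$ hold
as well, by the definition of $\mc X$. Thus $\bar A\in\mc Z_\emptyset$, and no
$\mc Z_{\mc F}$ is empty.

Let $d_{\mc F}$ be the Frobenius distance from $A$ to $\mc Z_{\mc F}$. It is a
$1$-Lipschitz function of the weights, and it is zero when $|\mc F|=m$. Every
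matrix in $\mc Z_\emptyset$ is unobservable, so $\delta\le d_\emptyset$.

\noindent\emph{(2--Restoring the equations)}
We apply Lemma~\ref{lem:restore} with $u_i=(a_{ij})_{j\in\mc N_i}$. Condition (i)
holds because $\mc Z_{\mc F\cup\{i\}}$ contains $\mc Z_{\mc F}$ and places no
constraint on the weights in row $i$. For (ii), fix the rows of $A$ other than
$i$. Choose $B\in\mc Z_{\mc F\cup\{i\}}$ whose rows other than $i$ are closest to
those of $A$, and let $x$ be a corresponding unit vector in $\mc X$. These
choices do not involve $u_i$. Define
\begin{align*}
h(u_i)=\sum_{j\in\mc N_i}a_{ij}x_j-\lambda x_i .
\end{align*}
Since $i\in\mc Q$ and $x\in\mc X$, this affine function vanishes at the center of
the cube. By central symmetry it is $1/2$-balanced. If $h(u_i)=0$, replace row
$i$ of $B$ with row $i$ of $A$. The resulting matrix lies in $\mc Z_{\mc F}$, at
distance $d_{\mc F\cup\{i\}}$ from $A$, which proves (ii).
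Lemma~\ref{lem:restore} with $\Lambda=1$ and $\beta=1/2$ yields~\eqref{eq:main},
with $d_\emptyset$ in place of $\delta$.

\noindent\emph{(3--Disjoint sets)}
The variable $d_\emptyset$ depends only on the columns of $A$ in $\mc S$. Disjoint
sets therefore give $\omega$ independent upper bounds for $\delta$. Each of them
satisfies $d_\emptyset\preceq b\max_{r\le m}\xi_r$ and $\E[d_\emptyset]\le b$,
where $b=wm/(2\sqrt{q-m+1})$. Let $\kappa=\omega^{-1/m}$. If $\kappa\ge1/2$,
then~\eqref{eq:many} follows from $\E[\delta]\le b$. Otherwise, the substitution
$z=(1-e^{-t})^m$ gives
\begin{align*}
\frac{\E[\delta]}{b}
&\le\int_0^\infty\big(1-(1-e^{-t})^m\big)^\omega\dd t\\
&=\frac1m\sum_{j=1}^m\int_0^1(1-z)^{\omega-1}z^{j/m-1}\dd z\\
&=\sum_{j=1}^m\frac1j\prod_{i=1}^{\omega-1}\frac{i}{i+j/m}
\le\sum_{j=1}^m\frac{\kappa^j}{j}\le2\kappa,
\end{align*}
where we used the upper bound in~\eqref{eq:product}.
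\end{IEEEproof}

When the weights have zero mean the rank term vanishes, and every vertex cut can
be used.

\begin{corollary}{\bf\emph{(Universal bound for signed
weights)}}\label{cor:signed}
For signed weights, every vertex cut satisfies
$\E[\delta]\le2(|\mc K|+1)/\sqrt{|\mc S|+|\mc K|}$. In particular, for every graph
with $n$ nodes and every set of $p$ sensors,
\begin{align*}
\E[\delta]\le\frac{2(p+1)}{\sqrt n}.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Take $\lambda=0$ and $\mc Q=\mc S\cup\mc K$ in Theorem~\ref{thm:main}, so that
$m=|\mc K|+1\le q$. Then take $(\mc S,\mc K)=(\mc V\setminus\mc O,\mc O)$.
\end{IEEEproof}

Thus, with signed weights, no topology keeps the expected radius bounded away
from zero unless the number of sensors is at least of order $\sqrt n$. As an
example, the square grid on a torus, with edges in both directions and one
sensor, has no edge cut with fewer than four edges. By~\eqref{eq:limit} the edge
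cut bound is at least $2(en)^{-1/4}$, while Corollary~\ref{cor:signed} gives
$4/\sqrt n$.

\begin{corollary}{\bf\emph{(Bounds for nonnegative
weights)}}\label{cor:nonnegative}
For nonnegative weights, the following statements hold:
\begin{enumerate}
\item if $q\ge p+2$ nodes have the same set of in-neighbors, then
$\E[\delta]\le(p+2)/\sqrt q$, whatever the rest of the graph; and
\item if there are $\omega$ vertex cuts with $|\mc K|=k$ whose sets $\mc S$ are
disjoint cliques with self-loops, each of size $s\ge k+2$, then
\begin{align*}
\E[\delta]\le\frac{k+2}{\sqrt{s-k-1}}\;\omega^{-1/(k+2)}.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Let $\lambda=0$. For (i), use~\eqref{eq:main} with the cut
$(\mc V\setminus\mc O,\mc O)$ and the $q$ given nodes as $\mc Q$. For (ii),
use~\eqref{eq:many} with $\mc Q=\mc S$. In both cases the rows of
$\bar A_{\mc Q,\mc S}$ are equal, so its rank is at most one, and it is exactly
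one in (ii).
\end{IEEEproof}

The exponent in (ii) depends only on the number of nodes through which each
clique is observed, however many edges enter those nodes.

\begin{remark}{\bf\emph{(Asymmetric intervals)}}\label{rem:asym}
Let the weights be uniform in $[-\alpha,1-\alpha]$, with $0<\alpha\le1/2$, and let
$|\mc N_i|\le D$ for all $i$, with $D\ge1$. Repeat Steps 1 and 2 with
$\lambda=0$, $\mc Q=\mc V$, $m=p+1$, and $\mc X=\{x\in\R^n:x_{\mc O}=0\}$. Now
$0\in\mc Z_\emptyset$. The function $h$ is $\alpha^D$-balanced, because its terms
are all nonnegative with probability at least $\alpha^D$, and likewise all
nonpositive. Hence $\E[\delta]\le(p+1)/(2\alpha^D\sqrt n)$. On graphs of bounded
in-degree, the rate $n^{-1/2}$ thus holds whenever zero is interior to the common
interval of the weights.\hfill$\square$
\end{remark}

\section{Tightness and the Role of Signs: the Case of Complete, Dense Random,
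and Layered Networks}\label{sec:cases}
We now examine three topologies. The first shows that the order $p/\sqrt n$
cannot be improved once $p$ is at least logarithmic in $n$. The second extends
the upper bound to typical dense graphs with nonnegative weights. The third shows
that it does not extend to all graphs with nonnegative weights.

\smallskip\noindent\emph{(Complete network)}
Let $\mc E=\mc V\times\mc V$. Every edge cut has at least $n-1$ edges, so
by~\eqref{eq:limit} the bound~\eqref{eq:cut} is at least of order $\sqrt n$. For
the lower bound below we project a block of columns onto the orthogonal
complement of the other columns, as in~\cite{RV}. We also use Ball's
theorem~\cite{Ball}: a section of the unit cube by an affine subspace of
codimension $a$ has volume at most $2^{a/2}$. (It is stated there for central
sections, which are the largest by the Brunn--Minkowski inequality.)

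\begin{theorem}{\bf\emph{(Observability radius of complete
networks)}}\label{thm:complete}
Consider a complete network with nonnegative or signed weights. Then
$\E[\delta]\le2(p+1)/\sqrt n$. Moreover, there is an absolute constant $c>0$ such
that, for $12\le p<n$,
\begin{align*}
\E[\delta]\ge c\,n^{-48/p}\,\frac{p}{\sqrt n}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Corollaries~\ref{cor:signed}
and~\ref{cor:nonnegative}, or from~\eqref{eq:trivial} if $p=n-1$. We prove the
lower bound in three steps.

\noindent\emph{(1--A fixed vector)}
Let $\mc S=\mc V\setminus\mc O$. Fix $\mu\in\C$ and a nonempty set
$\mc T\subseteq\mc S$ with $|\mc T|\le p/6$, and condition on the columns of $A$
outside $\mc T$. There is a matrix $P\in\C^{p\times n}$ with orthonormal rows that
annihilates the columns of $A-\mu I$ in $\mc S\setminus\mc T$, since these are
fewer than $n-p$. Write
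\begin{align*}
W=P(A-\mu I)_{\mc V,\mc T}=W_0+P\Xi,\qquad \Xi=(A-\bar A)_{\mc V,\mc T},
\end{align*}
where $P$ and $W_0$ are deterministic under the conditioning.

For a unit vector $z\in\C^{\mc T}$, the real-linear map $\Xi\mapsto P\Xi z$ has
rank at most $2p$. Its singular values are at most one, and their squares sum to
$p$. The number $a$ of those that are at least $1/2$ thus satisfies
$p\le a+(2p-a)/4$, that is, $a\ge2p/3$. The event $\|Wz\|\le\eta\sqrt p$ confines
the projection of $\Xi$ on the corresponding $a$ right singular directions to a
ball of radius $2\eta\sqrt p$. This projection has density at most $2^{a/2}$ by
Ball's theorem, and the unit ball of $\R^a$ has volume at most
$(2\pi e/a)^{a/2}$. The event therefore has probability at most $(15\eta)^a$, and
so, for all $\eta>0$,
\begin{align}\label{eq:smallball}
\Pr(\|Wz\|\le\eta\sqrt p)\le(15\eta)^{2p/3}.
\end{align}

\noindent\emph{(2--All vectors)}
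Let $0<\varepsilon\le1$ and $\gamma=\varepsilon^{-1/8}$. The unit spheres of
$\C^p$ and $\C^{\mc T}$ have $1/4$-nets with at most $9^{2p}$ points each, and
$\|P\Xi\|$ is at most twice the maximum of $\operatorname{Re}(y^*P\Xi z)$ over
these nets. Hoeffding's inequality gives
\begin{align*}
\Pr(\|P\Xi\|>\gamma\sqrt p)\le9^{4p}e^{-\gamma^2p/8}.
\end{align*}
Consider the norm $\|z\|_*=\|W_0z\|+\gamma\sqrt p\,\|z\|$. By volume comparison,
the set of unit vectors with $\|z\|_*\le3\gamma\sqrt p$ contains an
$\varepsilon\sqrt p$-net for this norm with at most
$(1+6\gamma/\varepsilon)^{2|\mc T|}\le(7\gamma/\varepsilon)^{p/3}$ points. Suppose
that $\|P\Xi\|\le\gamma\sqrt p$ and that $\|Wz\|\le\varepsilon\sqrt p$ for some
unit $z$. Then $\|z\|_*\le3\gamma\sqrt p$. Since $\|Wv\|\le\|v\|_*$ for all $v$,
some point $z'$ of the net has $\|Wz'\|\le2\varepsilon\sqrt p$.
By~\eqref{eq:smallball},
\begin{align}
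\Pr\big(\sigma_{\min}(W)\le\varepsilon\sqrt p\big)
&\le(6300\,\varepsilon^{7/8})^{p/3}+9^{4p}e^{-\gamma^2p/8}\nonumber\\
&\le\varepsilon^{p/4},\label{eq:sigma}
\end{align}
provided that $\varepsilon$ is at most an absolute constant $\varepsilon_0$.

\noindent\emph{(3--All eigenvalues)}
Partition $\mc S$ into at most $12n/p\le n$ sets of size at most
$\lfloor p/6\rfloor$. Let $t=\varepsilon p/(8\sqrt n)$, and choose a $t$-net of
the disk $|\mu|\le2n$ with at most $(5n/t)^2\le12n^3/\varepsilon^2$ points.
Suppose that $\delta\le t$, and let $(\Delta,\lambda,x)$ solve~\eqref{eq:delta}.
Then $|\lambda|\le\|A\|+t\le2n$, so $\|(A-\mu I)x\|\le2t$ for some $\mu$ in the
net. Some set $\mc T$ of the partition has
$\|x_{\mc T}\|\ge\frac14\sqrt{p/n}$. For this pair
$Wx_{\mc T}=P(A-\mu I)x$, and hence $\sigma_{\min}(W)\le\varepsilon\sqrt p$.
By~\eqref{eq:sigma} and $p\ge12$,
\begin{align*}
\Pr(\delta\le t)\le12n^4\varepsilon^{p/4-2}\le12n^4\varepsilon^{p/12}.
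\end{align*}
For $\varepsilon=\min\{\varepsilon_0,1/24\}\,n^{-48/p}$ this probability is at most
$1/2$, and so $\E[\delta]\ge t/2$.
\end{IEEEproof}

If $p\ge\log n$, then $n^{-48/p}\ge e^{-48}$. Corollary~\ref{cor:signed} and
Theorem~\ref{thm:complete} therefore determine the best achievable robustness
with signed weights:
\begin{align*}
\max_{\mc G,\ |\mc O|=p}\E[\delta]=\Theta\Big(\frac p{\sqrt n}\Big)
\quad\text{for }\max\{12,\log n\}\le p<n .
\end{align*}
They also show that no exponent larger than $1/2$ is valid for all fixed $p$.

\smallskip\noindent\emph{(Dense random network)}
Let each pair $(i,j)$ be an edge independently with a fixed probability
$\theta\in(0,1]$. For $\theta=1/2$ this is the uniform distribution on all
directed graphs. By Chernoff's inequality and a union bound over sets of nodes,
with probability tending to one every edge cut has at least $\theta(n-1)/2$ edges.
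The bound~\eqref{eq:cut} is then again at least of order $\sqrt n$.

We use two results from~\cite[Theorem 1.1 and Proposition 2.3]{RV}. If an
$N\times N'$ matrix $M$, with $N\ge N'$, has i.i.d.\ subgaussian entries of mean
zero and variance one, then $\Pr(\|M\|>C\sqrt N)\le e^{-cN}$ and, for all
$\varepsilon>0$,
\begin{multline}\label{eq:RV}
\Pr\big(\sigma_{\min}(M)\le\varepsilon(\sqrt N-\sqrt{N'-1})\big)\\
\le(C\varepsilon)^{N-N'+1}+e^{-cN},
\end{multline}
where $c,C>0$ depend only on the subgaussian moment.

\begin{theorem}{\bf\emph{(Observability radius of dense random
networks)}}\label{thm:random}
Consider a random graph with edge probability $\theta$, nonnegative weights, and a
set of $p$ sensors chosen independently of the graph and of the weights. Then,
\begin{align*}
\E[\delta]\le C_\theta\,\frac p{\sqrt n},
\end{align*}
where the expectation is over the graph and the weights, and $C_\theta$ depends
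only on $\theta$.
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:trivial} we may assume that $p\le n-2$. Realize the network as
$a_{ij}=\max\{u_{ij}-1+\theta,0\}/\theta$, where the $u_{ij}$ are independent and
uniform in $[0,1]$, and where $(i,j)\in\mc E$ if and only if $a_{ij}>0$. The
entries of $A$ are i.i.d., with mean $\theta/2$ and variance
$v=\theta/3-\theta^2/4\in(0,1/9]$.

Let $\mc X=\{x\in\R^n:x_{\mc O}=0,\ \sum_jx_j=0\}$, and define
\begin{align*}
d_{\mc F}=\min\{\|(Ax)_{\mc V\setminus\mc F}\|:x\in\mc X,\ \|x\|=1\}.
\end{align*}
This function is $1/\theta$-Lipschitz in $(u_{ij})$. It vanishes when
$|\mc F|=p+2$, because $\dim\mc X=n-p-1$. Condition (i) of
Lemma~\ref{lem:restore} is immediate, with $u_i=(u_{ij})_j$ and $\mc Q=\mc V$. For
(ii), let $x$ attain $d_{\mc F\cup\{i\}}$, chosen as a function of the other rows,
and let $h=\sum_ja_{ij}x_j$. Then $d_{\mc F}=d_{\mc F\cup\{i\}}$ wherever $h=0$.
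Moreover $\E[h]=0$, $\E[h^2]=v$, and $\E[h^4]\le3v^2+v\le2v$. The Cauchy--Schwarz
and H\"older inequalities give
\begin{align*}
\Pr(\pm h>0)\ge\frac{(\E|h|)^2}{4\,\E[h^2]}
\ge\frac{(\E[h^2])^2}{4\,\E[h^4]}\ge\frac v8 .
\end{align*}
Lemma~\ref{lem:restore} thus shows that $\tau=d_\emptyset$ satisfies
$\E[\tau]\le4(p+2)/(\theta v\sqrt n)$.

It remains to construct a perturbation compatible with the graph. Let
$\Xi=A-\E[A]$ and $\mc T_i=\mc V\setminus\mc N_i$. By Chernoff's inequality,
$|\mc T_i|\le(1-\theta/2)n$ outside an event of exponentially small probability.
Given row $i$, the matrix $\Xi_{\mc V\setminus\{i\},\mc T_i}$ has i.i.d.\ entries,
so~\eqref{eq:RV} applies to it after normalization. By a union bound over $i$,
there are positive constants depending only on $\theta$ such that, with
probability at least $1-C_0e^{-c_0n}$,
\begin{align}\label{eq:good}
\|\Xi\|\le C_1\sqrt n,\quad\text{and}\quad\|\Xi y\|\ge c_1\sqrt n\,\|y\|
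\end{align}
for all $i$ and all $y$ supported on $\mc T_i$.

Assume~\eqref{eq:good}, and let $x$ attain $\tau$. Since $Ax=\Xi x$,
\begin{align*}
c_1\sqrt n\,(1-\|x_{\mc N_i}\|)\le c_1\sqrt n\,\|x_{\mc T_i}\|
\le\tau+C_1\sqrt n\,\|x_{\mc N_i}\|.
\end{align*}
If $\tau\le c_1\sqrt n/2$, it follows that
$\|x_{\mc N_i}\|\ge c_2=c_1/(2c_1+2C_1)$ for all $i$. Define
$\Delta\in\mc A_{\mc G}$ by $\Delta_{ij}=-(Ax)_ix_j/\|x_{\mc N_i}\|^2$ for
$j\in\mc N_i$. Then $(A+\Delta)x=0$ and $\|\Delta\|_{\mathrm F}\le\tau/c_2$. If
instead $\tau>c_1\sqrt n/2$, then~\eqref{eq:trivial} gives
$\delta\le2\tau/c_1$. Using~\eqref{eq:trivial} also when~\eqref{eq:good} fails, we
conclude that
\begin{align*}
\E[\delta]\le\Big(\frac1{c_2}+\frac2{c_1}\Big)\E[\tau]+C_0\sqrt n\,e^{-c_0n}
\le C_\theta\frac p{\sqrt n}.
\end{align*}
\end{IEEEproof}

By Markov's inequality, for prescribed sensors and any $t>1$, all but a fraction
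$1/t$ of the directed graphs on $n$ nodes have expected radius at most
$t\,C_{1/2}\,p/\sqrt n$ with nonnegative weights.

\smallskip\noindent\emph{(Layered network)}
Let the nodes be the pairs $(\ell,i)$, with $\ell\in\{0,\dots,L\}$, $L\ge1$, and
$i\in\mathbb Z_7$, so that $n=7(L+1)$. The sensors are the seven nodes with
$\ell=0$. For $\ell\ge1$, an edge leaves $(\ell,j)$ and enters $(\ell-1,i)$
whenever $j-i\in\{0,1,3\}$, and there are no other edges. Consecutive layers are
thus joined by the incidence pattern of the Fano plane. This pattern is known to
be sign-nonsingular~\cite{RST,McCuaig}, and we verify this below for
completeness.

\begin{theorem}{\bf\emph{(Observability radius of layered
networks)}}\label{thm:layered}
Consider the layered network with nonnegative weights. There are absolute
constants $c,C>0$ such that
\begin{align*}
\frac{c}{n^{1/3}(\log n)^6}\le\E[\delta]\le\frac C{n^{1/3}}.
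\end{align*}
\end{theorem}
\begin{IEEEproof}
The edges leaving a non-sensor node form a cut of cardinality three. The upper
bound follows from~\eqref{eq:cut} and~\eqref{eq:product} with $k=3$ and
$\omega=7L$.

We next show that every permutation $\pi$ of $\mathbb Z_7$ with
$\pi(i)-i\in\{0,1,3\}$ is even. Suppose that $\pi$ has a cycle of even length.
Its steps are $1$ or $3$, and their sum is an even multiple of $7$ not exceeding
$18$. The sum is therefore $14$, with two steps equal to $1$ and four equal to
$3$. Consider the six cyclic windows of three consecutive steps. The number of
unit steps in a window has average one, and it changes by at most one between
adjacent windows. Some window thus has exactly one unit step, and its sum is $7$.
The cycle then closes after three steps, a contradiction.

Let $B_\ell$ be the $7\times7$ block of weights from layer $\ell$ to layer
$\ell-1$. Suppose that $\delta\le t\le1$, and let $(\Delta,\lambda,x)$
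solve~\eqref{eq:delta}. Let $\ell\ge1$ be the first layer on which $x$ is nonzero.
The equations of layer $\ell-1$ show that the perturbed block $B_\ell'$ is
singular. Its entries lie in $[-t,2]$. Its determinant is a sum of at most $3^7$
products of seven entries, all taken with a plus sign, and each product is at
least $-2^6t$. Since the sum is zero, each product is at most $3^7\,2^6t$. The
corresponding product for $B_\ell$ differs from it by at most $7\cdot2^6t$.
Hence, with $y=2^6(3^7+7)t$,
\begin{align*}
\prod_{i\in\mathbb Z_7}(B_\ell)_{i,i+s}\le y\quad\text{for } s=0,1,3 .
\end{align*}
These three products are independent. For $y\le1/e$, each of them is at most $y$
with probability $y\sum_{j=0}^6\log^j(1/y)/j!\le3y\log^6(1/y)$. A union bound over
$\ell$ gives
\begin{align*}
\Pr(\delta\le t)\le n\big(3y\log^6(1/y)\big)^3 .
\end{align*}
For $y=c'n^{-1/3}(\log n)^{-6}$, with $c'$ a sufficiently small absolute constant,
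this probability is at most $1/2$. The lower bound follows.
\end{IEEEproof}

With signed weights the same graph satisfies $\E[\delta]\le16/\sqrt n$, by
Corollary~\ref{cor:signed}. The signs alone therefore change the exponent. In
particular, the rank term in Theorem~\ref{thm:main} cannot be omitted, and
Remark~\ref{rem:asym} has no analogue at $\alpha=0$.

\section{Conclusion}\label{sec:conclusion}
We have bounded the observability radius of networks with independent uniform
weights through vertex cuts instead of edge cuts. With weights in $[-1,1]$ the
expected radius is $O(p/\sqrt n)$ for every topology, and this order is optimal
for $p\ge\max\{12,\log n\}$. With weights in $[0,1]$ the same upper bound holds
for complete networks and for dense random networks with prescribed sensors, but
it fails for some layered networks. Two questions remain open. The first is the
optimal order for signed weights and a fixed number of sensors: with one sensor it
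lies between the value $1/n$ of the line~\cite{BFGP} and our bound $4/\sqrt n$.
The second is whether, with nonnegative weights and a fixed number of sensors, the
expected radius tends to zero uniformly over all graphs.

\end{document}
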